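# iFedDR Revisited: A Direct Convergence Proof for Inexact Douglas-Rachford Splitting in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The iFedDR method lets federated clients solve their proximal subproblems up to a relative error. Its convergence theorem was obtained by reduction to a proximal point method with a semidefinite preconditioner. We give a direct proof consisting of three inequalities and one passage to the limit. The only imported fact is that resolvents exist and are continuous. The constant printed in the original rate is false, even for exact local solves, so we prove the theorem with a corrected constant and show in what sense it is sharp. The same argument yields a corrected version of the abstract theorem from which iFedDR was derived.

## 1 Introduction

In federated learning, clients compute locally and a server combines their results. In FedDR (Tran Dinh et al., 2021), the local task is a proximal step of Douglas-Rachford splitting (DRS), which can usually be carried out only approximately. The iFedDR method of Pethick et al. (2025), hereafter *the source*, accepts an approximation once it passes a relative error test and compensates through an adaptive stepsize.

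The source's main result, its Theorem 3.1, asserts convergence of the iterates and an $O(1/m)$ bound on the smallest squared residual. The proof doubles the number of variables, introduces a singular preconditioner, and studies a projected sequence in an auxiliary metric. None of these objects appears in the algorithm, which suggests a question:

*Can iFedDR be analyzed using only the vectors it computes?*

It can, and our contributions are as follows.

- We prove convergence and the rate directly, with no additional assumption on the operators. The entire argument is in Section 5.
- We correct the rate. The printed constant $\tau_{\rm src}$ has to be replaced, and we obtain $\tau$:
$$\tau_{\rm src}=\frac{\lambda(2-\lambda)\gamma(1+\gamma^2)}{(1-\sigma)^2},\qquad \tau=\lambda(2-\lambda)(1-\sigma)^2\gamma^2. \tag{1.1}$$
We do not prove the printed inequality, because it is false. Our $\tau$ is optimal for $\lambda=1$ and within a factor $e$ of optimal for every $\lambda$. For the sum of squared residuals it is optimal for all parameters.
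- We treat the source's abstract Theorem 5.1 in the same way. Its rate also needs correction, and its claim of iterate convergence needs a hypothesis that the original proof uses without stating.

### 1.1 Comparison with existing proofs

The simplest earlier convergence proof that we know is due to Alves et al. (2020). Without inertia, their Algorithm 2 is the iteration studied here with a slightly more permissive test, so their Theorem 3.3 already implies convergence of the iterates. They rewrite the iteration as a projection-proximal method for the splitting operator of Eckstein & Bertsekas (1992) and cite the maximal monotonicity of that operator. They then prove convergence of the abstract method and translate back by a second limit argument.

Two observations shorten this route. First, the final limit argument can be run on a subsequence, where it also identifies the cluster point. This removes the auxiliary operator, its maximality, and the abstract convergence theorem. Second, keeping the maximum from the error test in the descent inequality makes both relevant residuals vanish at once. This removes the lemma comparing their norms and gives the sharp constant.

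The individual inequalities are classical and are credited in Appendix A. The simplification lies in how little else is needed.

**Table 1:** Ingredients of the three proofs. Steps needed only for inertia are not counted.

| Ingredient | Source | Alves et al. (2020) | This paper |
|---|---|---|---|
| Auxiliary maximally monotone operator | primal-dual, with preconditioner | splitting operator | none |
| Translation to DRS | App. D.1 | Prop. 3.2 | none |
| Two-sided norm comparison | (C.3) | Lem. 2.1 | none |
| Descent | averagedness of a relaxed projection | firm nonexpansiveness of a projection | expanding a square |
| Limit argument | Fejér theorem, then preconditioned resolvent | closed graph, Opial's lemma, then resolvents | resolvents along a subsequence |
| Rate | incorrect constant | none in Thm. 3.3 | $\tau$ in (1.1) |

## 2 Problem setup & preliminaries

The problem is to find $y\in\mathbb R^n$ with
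$$0\in\tfrac1N\textstyle\sum_{i=1}^N F_i(y)+G(y). \tag{2.1}$$

**Assumption I.** The operators $F_i:\mathbb R^n\to\mathbb R^n$ and $G:\mathbb R^n\rightrightarrows\mathbb R^n$ are maximally monotone.

The source also assumes that each $F_i$ is Lipschitz, which we will not need. We use one external result, which is already required to define the algorithm.

**Fact 2.1** (Minty, 1962)**.** *Let $S$ be maximally monotone on a Euclidean space and let $\gamma>0$. Every $s$ has a unique decomposition $s=x+a$ with $a\in\gamma Sx$, and the resolvent $J_{\gamma S}:s\mapsto x$ is $1$-Lipschitz.*

For $x=(x_1,\dots,x_N)\in\mathbb R^{Nn}$, write $\operatorname{avg}x=\frac1N\sum_i x_i$ and define
$$Ax=(F_1(x_1),\dots,F_N(x_N)),\qquad Bx=\begin{cases}\{b\mid \operatorname{avg}b\in G(y)\}&\text{if }x=(y,\dots,y),\\ \emptyset&\text{otherwise.}\end{cases}$$
Thus $B$ is the usual sum of $G\times\dots\times G$ and the normal cone of the consensus set. The zeros of $A+B$ are the points $(y,\dots,y)$ with $y$ solving (2.1).

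Both operators are monotone. For $B$ this follows from $\langle b-b',x-x'\rangle=N\langle\operatorname{avg}b-\operatorname{avg}b',y-y'\rangle$. Their resolvents are
$$J_{\gamma A}(s)=\big(J_{\gamma F_i}(s_i)\big)_{i=1}^N,\qquad J_{\gamma B}(s)=\big(J_{\gamma G}(\operatorname{avg}s)\big)_{i=1}^N,$$
which are everywhere defined and continuous by Fact 2.1.

**Normalization.** The source puts a factor $1/N$ in both the lifted operators and the stacked iterates. Read literally, its iterates would tend to $1/N$ times a solution, so we omit these factors. Rescaling iterates, solutions and residuals consistently multiplies both sides of the rate by $N^{-2}$.

## 3 The iFedDR algorithm

We write the method in stacked form, with $x^k$ for the source's $\bar{\boldsymbol x}^k$.

**Algorithm I** (iFedDR)**.** Choose $s^0\in\mathbb R^{Nn}$, $\gamma>0$, $\lambda\in(0,2)$ and $\sigma\in(0,1)$. For $k=0,1,\dots$:

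1. The clients compute $x^k\approx J_{\gamma A}(s^k)$ and $a^k=\gamma Ax^k$.
2. The server computes
$$p^k=J_{\gamma B}(x^k-a^k),\qquad r^k=x^k-p^k,\qquad d^k=s^k-a^k-p^k. \tag{3.1}$$
3. The clients refine $x^k$, and (3.1) is recomputed, until the error $s^k-a^k-x^k=d^k-r^k$ satisfies
$$\|d^k-r^k\|\le\sigma\max\{\|r^k\|,\|d^k\|\}. \tag{3.2}$$
4. Set $s^{k+1}=s^k-\lambda\alpha_kr^k$, where $\alpha_k=\langle r^k,d^k\rangle/\|r^k\|^2$, or $\alpha_k=0$ if $r^k=0$.

An exact solve always passes the test. As in the source's proof, $k$ counts accepted rounds.

**Error test.** Condition (3.2) is the test that the source derives and analyzes in its Algorithms II and III. Its Algorithm I prints the variant
$$\|d^k-r^k\|\le\sigma\max\{\|r^k\|,\gamma^{-1}\|d^k\|\}. \tag{3.3}$$
We cover both.

**Progress measure.** The natural residual $\mathcal G_\gamma(x)=\gamma^{-1}\big(x-J_{\gamma B}(x-\gamma Ax)\big)$ vanishes exactly on $\operatorname{zer}(A+B)$. By (3.1), $r^k=\gamma\,\mathcal G_\gamma(x^k)$.

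**Theorem 3.1.** *Let Assumption I hold and let $\operatorname{zer}(A+B)\ne\emptyset$. Every sequence generated by Algorithm I has the following properties.*

*(i) $(x^k)$ converges to a point of $\operatorname{zer}(A+B)$.*

*(ii) Let $x^\star\in\operatorname{zer}(A+B)$, $s^\star=x^\star+\gamma Ax^\star$ and $\tau=\lambda(2-\lambda)(1-\sigma)^2\gamma^2$. Then, for every $m\ge0$,*
$$(m+1)\min_{0\le k\le m}\|\mathcal G_\gamma(x^k)\|^2\le\sum_{k=0}^\infty\|\mathcal G_\gamma(x^k)\|^2\le\frac{\|s^0-s^\star\|^2}{\tau}. \tag{3.4}$$

*Under test (3.3), the same conclusions hold whenever $\gamma>\sigma$, with $\sigma$ replaced by $\sigma/\min\{1,\gamma\}$.*

**Remark 3.2.** *(i) Range of $\gamma$:* Under (3.3), convergence can fail for every $\gamma\le\sigma$ (Example 6.3), so the restriction is necessary. *(ii) The printed constant:* The expression following the source's (C.17) evaluates to a multiple of $(1-\sigma)^6$, whereas its theorems state $(1-\sigma)^{-2}$. Its Appendix D.1 also uses $\|R\|\|R^{-1}\|=1$, which does not hold for its matrix $R$. The correct dependence of the bound on the stepsize is $\gamma^{-2}$ (Example 6.2). □

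## 4 The inexact preconditioned proximal point algorithm

The source's abstract scheme plays no role in our proof of Theorem 3.1. We recall it because the same argument applies to it.

**Assumption II.** The operator $T:\mathbb R^\ell\rightrightarrows\mathbb R^\ell$ is maximally monotone with $\operatorname{zer}T\neq\emptyset$, and $P$ is a symmetric positive semidefinite matrix.

Let $Q$ be the orthogonal projector onto $\operatorname{range}P$, let $R=I-Q+P$, and write $\langle u,v\rangle_{R^{-1}}=\langle u,R^{-1}v\rangle$. Given $z^k$ and $\sigma\in(0,1)$, the scheme finds $\bar z^k$ and $\bar v^k\in T\bar z^k\cap\operatorname{range}P$ such that $d^k:=P(z^k-\bar z^k)$ satisfies
$$\|d^k-\bar v^k\|_{R^{-1}}\le\sigma\max\{\|\bar v^k\|_{R^{-1}},\|d^k\|_{R^{-1}}\}. \tag{4.1}$$
If $\bar v^k=0$, it stops with $\bar z^k\in\operatorname{zer}T$. Otherwise it sets
$$z^{k+1}=z^k-\lambda_k\alpha_kP\bar v^k,\qquad\alpha_k=\frac{\langle\bar v^k,d^k\rangle_{R^{-1}}}{\|P\bar v^k\|^2_{R^{-1}}}. \tag{iPPPA}$$

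## 5 Convergence analysis

**Proof of Theorem 3.1.** Test (3.3) implies (3.2) with tolerance $\sigma/\min\{1,\gamma\}$, so it suffices to treat (3.2). Fix $k$, drop the index, and put $\mu=\langle r,d\rangle$ and $M=\max\{\|r\|,\|d\|\}$.

Let $h$ be the longer of $r,d$ and let $h'$ be the other. By Cauchy-Schwarz and (3.2),
$$\mu=\|h\|^2-\langle h,h-h'\rangle\ge(1-\sigma)M^2. \tag{5.1}$$

Write $s^\star=x^\star+a^\star$, where $a^\star\in\gamma Ax^\star$ and $-a^\star\in\gamma Bx^\star$. We have $a\in\gamma Ax$ and, by (3.1), $r-a\in\gamma Bp$. Monotonicity of $A$ and $B$ gives
$$0\le\langle x-x^\star,a-a^\star\rangle+\langle p-x^\star,r-a+a^\star\rangle=\langle r,a+p-s^\star\rangle=\langle r,s-s^\star\rangle-\mu. \tag{5.2}$$

If $r\neq0$, expanding the square and applying (5.2) and then (5.1) yields
$$\begin{aligned}\|s-s^\star\|^2-\|s^{k+1}-s^\star\|^2&=2\lambda\alpha\langle r,s-s^\star\rangle-\lambda^2\alpha^2\|r\|^2\\&\ge\lambda(2-\lambda)\frac{\mu^2}{\|r\|^2}\ \ge\ \lambda(2-\lambda)(1-\sigma)^2M^2.\end{aligned} \tag{5.3}$$
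If $r=0$, then $M=0$ by (5.1), and both ends of (5.3) vanish. Since $M\ge\|r\|=\gamma\|\mathcal G_\gamma(x)\|$, summing over $k$ proves (ii). It also shows that $(s^k)$ is bounded and that $r^k,d^k\to0$.

Take a subsequence along which $s^k\to s^\infty$. Along it, $x^k+a^k=s^k+r^k-d^k\to s^\infty$, so
$$x^k=J_{\gamma A}(x^k+a^k)\to x^\infty:=J_{\gamma A}(s^\infty),\qquad a^k\to a^\infty:=s^\infty-x^\infty\in\gamma Ax^\infty. \tag{5.4}$$
In the limit, $x^k-r^k=J_{\gamma B}(x^k-a^k)$ becomes $x^\infty=J_{\gamma B}(x^\infty-a^\infty)$, that is, $-a^\infty\in\gamma Bx^\infty$. Hence $x^\infty\in\operatorname{zer}(A+B)$, and (5.3) applies with $s^\star=s^\infty$. The distances $\|s^k-s^\infty\|$ are therefore nonincreasing, so they tend to zero. Thus (5.4) holds along the whole sequence, which proves (i). □

The proof applies verbatim to any maximally monotone $A,B$ on a Euclidean space, with $a^k\in\gamma Ax^k$ and residual $r^k/\gamma$. This is the setting of the source's Theorem D.1.

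It also covers the test $\|d-r\|^2\le\sigma^2(\|r\|^2+\|d\|^2)$ of Alves et al. (2020). Expanding that test gives (5.1) with $(1-\sigma^2)/2$ in place of $1-\sigma$, and the rest is unchanged. The savings in Table 1 therefore do not come from using a stricter test.

For iPPPA, the same steps give the following result, proved in Appendix B.

**Theorem 5.1.** *Let Assumption II hold, put $c_k=\lambda_k(2-\lambda_k)$, and suppose $\liminf_k c_k>0$. Whenever $\bar v^k\ne0$, we have $0<\alpha_k<\infty$ and $d^k\ne0$. If iPPPA does not stop, then:*

*(i) $Pz^k-P\bar z^k\to0$, $\bar v^k\to0$, and $(Qz^k)$ converges.*

*(ii) If $(P+T)^{-1}$ restricts to a continuous single-valued map on all of $\operatorname{range}P$, then $(\bar z^k)$ converges to a zero of $T$.*

*(iii) If $\lambda_0,\dots,\lambda_m\in(0,2)$, then for every $z^\star\in\operatorname{zer}T$,*
$$\min_{0\le k\le m}\operatorname{dist}^2_{R^{-1}}(0,T\bar z^k)\le\frac{\|P\|^2\,\|Qz^0-Qz^\star\|^2_{R^{-1}}}{(1-\sigma)^2\sum_{k=0}^mc_k}.$$

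The source omits the hypothesis in (ii) from its statement but invokes continuity of this resolvent after its (C.16). Example 6.3 shows that the hypothesis cannot simply be dropped.

## 6 Examples

These examples justify the corrections and are not used in the proofs. In all of them $N=1$ and $F_1=0$, so that $B=G$ and $a^k=0$. The source's Lipschitz assumption holds trivially.

**Example 6.1** (The printed rate fails)**.** Let $n=1$, $\lambda=1$ and $s^0=1$, and let $G$ be the normal cone of $\{0\}$. Then $s^\star=p^0=0$, $r^0=x^0$ and $d^0=1$. The exact solve $x^0=1$ gives
$$\|\mathcal G_\gamma(x^0)\|^2=\frac1{\gamma^2}>\frac{(1-\sigma)^2}{\gamma(1+\gamma^2)}=\frac{\|s^0-s^\star\|^2}{\tau_{\rm src}}$$
for all $\gamma$ and $\sigma$. This contradicts the printed bound at $m=0$.

The inexact solve $x^0=1/(1-\sigma)$ satisfies $|d^0-r^0|=\sigma|r^0|$, so it passes both tests. It gives $\|\mathcal G_\gamma(x^0)\|^2=1/\tau$. Hence $\tau$ cannot be increased when $\lambda=1$. □

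**Example 6.2** (Sharpness for all parameters)**.** We adapt the rotation example for the exact proximal point method (Gu & Yang, 2019). Identify $\mathbb R^2$ with $\mathbb C$, fix $t>0$, and let $\gamma Gx=\frac{\mathrm it}{1-\sigma}x$ and $s^0=1$. The operator $G$ is linear and skew, hence maximally monotone, and $s^\star=0$.

Put $p^k=s^k/(1+\mathrm it)$ and let the client return $x^k=p^k+\gamma Gp^k$. Then $p^k$ is the server's output and $d^k=\mathrm it\,p^k=(1-\sigma)r^k$. Both tests pass, $\alpha_k=1-\sigma$, and $s^{k+1}=(1+\mathrm i(1-\lambda)t)p^k$. With $q=\lambda(2-\lambda)t^2/(1+t^2)$, it follows that
$$|s^k|^2=(1-q)^k,\qquad\tau\|\mathcal G_\gamma(x^k)\|^2=q(1-q)^k.$$
The latter terms sum to $1$, so the right inequality in (3.4) is an equality.

For any $m$ with $(m+1)\lambda(2-\lambda)>1$, we can choose $t$ so that $q=1/(m+1)$. Then
$$\min_{0\le k\le m}\|\mathcal G_\gamma(x^k)\|^2=\frac{(1-\frac1{m+1})^m}{\tau(m+1)}>\frac{1}{e\,\tau(m+1)}.$$
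The printed bound thus fails at every such $m$ whenever $\tau_{\rm src}/\tau=(\gamma+\gamma^{-1})(1-\sigma)^{-4}\ge e$, which includes the source's default parameters. We make no claim about the printed bound when this ratio is below $e$ and $\lambda\ne1$.

For $\gamma=1$, this run is also a run of iPPPA with $T=G$, $P=I$ and $(z^k,\bar z^k,\bar v^k)=(s^k,p^k,r^k)$. It refutes the rate printed in the source's Theorem 5.1 whenever $(1-\sigma)^{-4}\ge e$. □

**Example 6.3** (The two side conditions are needed)**.** Let $n=2$, $\gamma G(u,v)=(u,0)$ and $u_k=(1-\lambda/2)^k$. At $s^k=(u_k,0)$, let the client return $x^k=(u_k,k)$. Then
$$p^k=(u_k/2,k),\qquad r^k=(u_k/2,0),\qquad d^k=(u_k/2,-k).$$
Since $\|d^k-r^k\|\le\|d^k\|$, test (3.3) passes whenever $\gamma\le\sigma$. We get $\alpha_k=1$ and $s^{k+1}=(u_{k+1},0)$, yet $(x^k)$ is unbounded.

For iPPPA, take $T(u,v)=(u,0)$, $P=\operatorname{diag}(1,0)$ and $\lambda_k=\lambda$. The points $z^k=(u_k,0)$ and $\bar z^k=(u_k/2,k)$ form an error-free run with $\bar v^k=d^k=(u_k/2,0)$. No $\bar z^k$ is a zero of $T$, and $(\bar z^k)$ is unbounded. □

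## 7 Conclusion

Convergence of iFedDR follows from the error test, one use of monotonicity for each operator, and continuity of the two resolvents. Working with the algorithm's own variables also gives a valid rate constant, which is attained for the sum of squared residuals. Bounding the number of refinement requests requires a model of the local solver and is not addressed here.

## Appendix

## A Related works

The relative error test with a projection correction originates with Solodov & Svaiter (1999). Humes & Silva (2005) revisit such methods from the viewpoint of descent methods. Relative errors were brought to DRS by Eckstein & Yao (2018), and the projection variant is due to Alves et al. (2020). Svaiter (2018a;b) gives direct analyses of exact DRS and of a different inexact variant.

Alves et al. (2024) combine relative errors with semidefinite preconditioners, using an extragradient step and assuming that $(P+T)^{-1}$ is Lipschitz. Dai et al. (2026) report using a corrected iFedDR stopping criterion in their experiments, so we claim no priority for noticing a problem with the test.

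The steps of our proof have the following origins.

- Estimate (5.1), with the maximum retained, goes back to Solodov & Svaiter (2000).
- The computation (5.2) is the one behind monotonicity of the splitting operator of Eckstein & Bertsekas (1992). For exact DRS it also appears in Abbaszadehpeivasti & Zamani (2025, eq. (7)), who use rotations for tightness as well.
- The expansion (5.3) is the standard calculation for a relaxed halfspace projection, or a Polyak (1969) step.
- Reusing a cluster point as the reference point is the usual Fejér argument.

## B Convergence of iPPPA

**Proof of Theorem 5.1.** Since $RQ=P$, we have $R^{-1}P=Q$. Since $R$ commutes with $P$, we have $\|Pv\|_{R^{-1}}\le\|P\|\|v\|_{R^{-1}}$ for all $v$.

Let $\mu_k=\langle\bar v^k,d^k\rangle_{R^{-1}}$ and let $M_k$ be the maximum in (4.1). The proof of (5.1) works in any inner product, so $\mu_k\ge(1-\sigma)M_k^2$. If $\bar v^k\ne0$, then $\mu_k>0$ and hence $d^k\neq0$. Also $P\bar v^k\ne0$, because $P$ is injective on its range. Thus $0<\alpha_k<\infty$.

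Call $y$ a *reference point* if $\langle\bar v^k,\bar z^k-y\rangle\ge0$ for all $k$. By monotonicity, every zero of $T$ is a reference point. For any reference point, $Q\bar v^k=\bar v^k$ gives
$$\langle P\bar v^k,Q(z^k-y)\rangle_{R^{-1}}=\langle\bar v^k,z^k-y\rangle\ge\langle\bar v^k,z^k-\bar z^k\rangle=\mu_k.$$
We have $Qz^{k+1}=Qz^k-\lambda_k\alpha_kP\bar v^k$. Whenever $\lambda_k\in(0,2)$, expanding the square therefore yields
$$\|Q(z^k-y)\|^2_{R^{-1}}-\|Q(z^{k+1}-y)\|^2_{R^{-1}}\ge\frac{c_k\mu_k^2}{\|P\bar v^k\|^2_{R^{-1}}}\ge\frac{c_k(1-\sigma)^2}{\|P\|^2}M_k^2. \tag{B.1}$$
Summing with $y=z^\star$ and using $M_k\ge\operatorname{dist}_{R^{-1}}(0,T\bar z^k)$ proves (iii).

For all large $k$, the number $c_k$ exceeds a fixed positive constant, and in particular $\lambda_k\in(0,2)$. So (B.1) shows that $(Qz^k)$ is bounded and that $\bar v^k,d^k\to0$.

Let $Qz^k\to w$ along a subsequence. Then $Qw=w$, and $Q\bar z^k=Qz^k-R^{-1}d^k\to w$ along the same subsequence. For fixed $j$, pass to the limit in
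$$\langle\bar v^j-\bar v^k,\bar z^j-Q\bar z^k\rangle=\langle\bar v^j-\bar v^k,\bar z^j-\bar z^k\rangle\ge0.$$
This shows that $w$ is a reference point. By (B.1), $\|Qz^k-w\|_{R^{-1}}$ is eventually nonincreasing, so $Qz^k\to w$ along the whole sequence. This proves (i).

Finally, $P\bar z^k=PQz^k-d^k\to Pw$. Under the hypothesis of (ii),
$$\bar z^k=(P+T)^{-1}(P\bar z^k+\bar v^k)\to z^\infty:=(P+T)^{-1}(Pw).$$
Hence $Pz^\infty=Pw\in Pz^\infty+Tz^\infty$, so $0\in Tz^\infty$. □
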